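# Coverage versus Supply Cost on Random Regular Graphs of Large Degree: A Log-Periodic Threshold for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yeung, Wong and Li modelled facility location by an antiferromagnet whose active spins are fed from terminals by integer flows of quadratic cost. They reported a transition between easy and hard computation on random regular graphs. We locate such a transition for large degree $K$, coupling $J\ge\ln K$ and dilute outlets, resolving the energy to a small fraction of one link per outlet. Let the graph have $N$ nodes and $\tau\le N/K^2$ terminals, let the predicted outlet density be $c\ln K/K$, and let $1-\xi$ be the fractional part of $\log_{K-1}(N/\tau K)$. Suppose that $c$ and $\xi$ stay in a compact subset of $(0,1)$. Up to an error in the bracket that vanishes as $K\to\infty$, the least excess energy reached with high probability by an algorithm that is stable under the rewiring of two links is $[\min(c,2\xi)-\min(c,\xi)]\,N\ln K/K$. A polynomial-time algorithm attains it. Any polynomial-time algorithm that does better, stable or not, would beat the greedy bound for independent sets in sparse random graphs. The threshold $c=\xi$ is a sawtooth function of $\ln N$, so at fixed rescaled couplings the problem alternates indefinitely between the easy and hard regimes.

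---

A network of shops, sensors or service stations should avoid placing two outlets side by side, and it should keep its outlets cheap to supply. Building on cavity studies of network flows [2,3], Yeung, Wong and Li [1] combined the two demands in one Hamiltonian. On random regular graphs of degree three and at zero field, their message-passing algorithm stops converging when the coupling exceeds about $0.095N$. A two-replica calculation supports this value, and they interpreted it as a phase transition. Two questions follow. Does the difficulty belong to the problem or to the algorithm, and where does it begin in a large network? We know of no rigorous answer to either.

Each half of the model has been studied on its own. Without the coupling it is a convex minimum-cost flow problem, a setting where message passing has rigorous guarantees [4]. Without the supply cost, and at strong coupling, it is the independent set problem. For large degree $K$, the largest independent set has density about $2\ln K/K$ [5,6]; see [12,13] for finer results. Greedy search reaches half of this, and doing better is the sparse form of a problem of Karp [7]. Local algorithms [8,9] and low-degree algorithms [10,11] cannot do better. One would therefore expect the combined model to become hard when the outlet density reaches $\ln K/K$.

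In this paper we show that, for large $K$ and for stable algorithms, hardness begins earlier, at a density that has no limit as the network grows. Because the flows are integers, an outlet pays a full unit for each lightly loaded link on its route. The outlets therefore compete for the first distance layer around the terminals that has room for them. This layer induces a random graph of mean degree about $K^\xi$, where $\xi$ falls from 1 to 0 each time $N$ is multiplied by $K-1$. It can hold non-adjacent outlets up to an overall density $2\xi\ln K/K$, and greedy search finds half of them. We determine the resulting energy gap, with matching bounds on both sides.

Log-periodicity of distances in random graphs is known [14], and our counting argument for independent sets adapts those of [8–11]. The new ingredients are an identity that isolates the contested layer from a total energy as large as order $N^2$, and a construction of integer flows that matches it.

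## I. THE MODEL

Let $G$ be a uniformly random simple $K$-regular graph on $N$ nodes. Let $L_0$ be a set of $\tau$ *terminals*, chosen before $G$. The simulations of [1] have $\tau=1$ and the cavity calculation there has $\tau/N$ fixed. We treat both cases.

A node with spin $s_i=1$ is an *outlet*, and terminals have $s_i=-1$. An integer flow $I_{ij}=-I_{ji}$ is *admissible* if the net inflow at each non-terminal node is $(1+s_i)/2$. The Hamiltonian of [1] is

$$
J\sum_{(ij)}s_is_j+U\sum_i\frac{1-s_i}{2}+\sum_{(ij)}I_{ij}^2. \tag{1}
$$

Write $S$ for the set of outlets and $e(S)$ for the number of links inside $S$. Up to a constant, Eq. (1) equals

$$
H=-\lambda|S|+4J\,e(S)+\|I\|_2^2,\qquad \lambda=U+2KJ. \tag{2}
$$

Its minimum is denoted by $H_{\min}$.

Let $L_j$ be the layer of nodes at distance $j$ from $L_0$, and put $b=K-1$. On a tree this layer would have $n_j=\tau Kb^{j-1}$ nodes. Let $D$ be the largest $j$ with $n_j\le N$, and define

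$$
k=\frac{n_{D+1}}{N}=b^{\xi},\qquad \xi=1-\Big\{\log_b\frac{N}{\tau K}\Big\}, \tag{3}
$$

where braces denote the fractional part. The tree approximation of [1], applied with revenue $\lambda$ and $\tau$ terminals, predicts $c\Lambda$ outlets, where

$$
\Lambda=\frac{N\ln K}{K},\qquad c\Lambda=\tau\lambda\,\frac{K(K-2)}{2(K-1)}. \tag{4}
$$

An *algorithm* is any rule, possibly randomized, that assigns outlets $S(G)$ and an admissible flow to each graph. To *rewire* $G$, choose two oriented links $vv'$ and $ww'$ independently and uniformly, and replace them by $vw'$ and $wv'$. Call the result $G'$, with $G'=G$ if the links coincide or the result is not simple. We run the algorithm on both graphs with the same random seed, and call it *stable* if

$$
p_{\rm jump}=\mathbb P\big(|S(G)\triangle S(G')|>N/K\big)\to0\qquad(N\to\infty).
$$

This is a weak form of low average sensitivity [15], and it places no limit on running time. It holds, for example, when the spins are set by at most $\log_KN-2$ synchronous rounds of message passing.

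Throughout, $0<\delta<1/4$ is fixed and $K\ge K_0(\delta)$ is a sufficiently large constant. We let $N\to\infty$ along any sequence, with $\tau,J,U$ allowed to depend on $N$, subject to

$$
1\le\tau\le N/K^2,\qquad J\ge\ln K,\qquad \delta\le\xi\le1-\delta. \tag{5}
$$

This includes the scaling $\tau=1$, $J\propto N$, $U\propto N$ of [1]. We write "w.h.p." for "with probability tending to one", and put

$$
\Gamma=\min(c,2\xi)-\min(c,\xi). \tag{6}
$$

**Theorem 1.** *Assume (5) and $\delta\le c\le1-\delta$.*

*(a) W.h.p. every ground state has $(c\pm\delta)\Lambda$ outlets. Of these, $(\min(c,2\xi)\pm\delta)\Lambda$ lie in $L_D$, and at most $\delta\Lambda$ lie outside $L_D\cup L_{D+1}$.*

*(b) A stable polynomial-time algorithm achieves $H\le H_{\min}+(\Gamma+\delta)\Lambda$ w.h.p.*

*(c) There is $\kappa=\kappa(\delta,K)>0$ such that, for large $N$, every algorithm satisfies*

$$
\mathbb P\big(H>H_{\min}+(\Gamma-\delta)\Lambda\big)+p_{\rm jump}\ge\kappa. \tag{7}
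$$

*If instead $1+\delta\le c\le2-\delta$, then (7) holds with $\Gamma-\delta$ replaced by $1/\delta$.*

**Theorem 2.** *Assume (5) and $\delta\le c\le1-\delta$. Suppose that a polynomial-time algorithm, stable or not, achieves $H\le H_{\min}+(\Gamma-\delta)\Lambda$ w.h.p. Put $n=n_D$ and $k'=(1-\delta/10)k$, and consider the random graph with $n$ nodes and $\lfloor k'n/2\rfloor$ independent uniform links. Then a polynomial-time algorithm, given $N,\tau,J,U$, finds an independent set of size $(1+\delta/10)\,n\ln k'/k'$ in this graph, with probability bounded away from zero.*

The gap $\Gamma$ vanishes exactly when $c\le\xi$. We call this the *easy* regime. The word refers to an error of $\delta\Lambda$, a small fraction of one link per outlet. We do not claim that exact ground states can be found there.

In the proofs, $\eta>0$ is small compared with $\delta$, and $K$ is large in terms of $\eta$. Constants $C$ depend only on $\delta$ and may change from line to line. We always have $\delta\le c\le2$.

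## II. THE SUPPLY POTENTIAL

By (5), $D\ge2$. Call the nodes of $L_{D-1}$ *hubs*. A *child* is a node of $L_D$ with exactly one link to a hub. Put $B=L_0\cup\dots\cup L_{D-1}$ and $B^-=B\setminus L_{D-1}$. Then

$$
|B|\le2n_{D-1}\le4NK^{-1-\delta},\qquad \frac{n_D}{N}\le2K^{-\delta},\qquad \frac{\Lambda}{n_D}\le\frac{\ln K}{k}. \tag{8}
$$

Thus $B$ is much too small to hold the outlets, while $L_D$ is much larger than their number.

We use two properties of $G$. Let $P$ be the adjacency matrix divided by $K$. By Friedman's theorem [16], w.h.p. all nontrivial eigenvalues of $P$ have modulus at most $\theta=3/\sqrt K$. Hence

$$
\|P^tf\|_2\le\theta^t\|f\|_2+\Big|\sum_vf(v)\Big|\Big/\sqrt N. \tag{9}
$$

Next, let $\chi_j$ be the number of links from $L_{j-1}$ to $L_{j-1}\cup L_j$, minus $|L_j|$. It counts the links that a breadth-first search discards at stage $j$. Appendix A shows that w.h.p.

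$$
\chi_j\le8\cdot2^{D-j}n_j^2/N\qquad(1\le j\le D). \tag{10}
$$

We assume both properties in this section and the next.

Counting link ends gives $|L_1|\ge n_1-2\chi_1$, and $|L_j|\ge b|L_{j-1}|-\chi_{j-1}-2\chi_j$ for $j\ge2$. Thus $|L_j|/n_j\ge1-3\sum_{i\le j}\chi_i/n_i$. At most $\chi_D$ nodes of $L_D$ fail to be children, so

$$
\#\text{hubs}\ge(1-C/K)\,n_{D-1},\qquad \#\text{children}\ge(1-CK^{-\delta})\,n_D. \tag{11}
$$

For a function $u$ on the nodes, let $\nabla u$ be the flow that sends $u(v)-u(w)$ from $v$ to $w$. Its net outflow is $\Delta u=K(u-Pu)$. We write $u(X)=\sum_{v\in X}u(v)$.

The potential of the tree approximation ignores loops, which occur in a number of layers that can grow with $N$. The next lemma corrects for them.

**Lemma 1.** *One can compute in polynomial time a function $u\ge0$ that vanishes outside $B^-$, equals $u_0=\sum_{j=1}^{D-1}1/n_j$ on $L_0$, and has the following properties.*

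*(i) Let $\mu=-\Delta u$ off $L_0$ and $\mu=0$ on $L_0$. Then $\mu\ge\mathbf 1_{L_{D-1}}/n_{D-1}$, $\|\mu\|_1\le1$ and $\|\mu\|_2^2\le C/n_{D-1}$.*

*(ii) There is an explicit set $R$ with $u(R)\le C/K$ such that $B^-\setminus(L_0\cup R)$ induces a forest.*

*Proof.* Let $\tilde u=\sum_{i=j+1}^{D-1}1/n_i$ on $L_j$, an empty sum being zero. Suppose that $v\in L_j$ has $1+x_v$ links to $L_{j-1}$ and $y_v$ links within $L_j$. For $1\le j\le D-2$, the restriction of $-\Delta\tilde u$ to $L_j$ is

$$
\nu_j(v)=\frac{x_v}{n_j}+\frac{x_v+y_v}{n_{j+1}}\ge0.
$$

Its restriction to the hubs is $\tilde\mu(v)=(1+x_v)/n_{D-1}$. The total mass of $\tilde\mu+\sum_j\nu_j$ is the outflow from $L_0$, which is at most 1.

We have $\sum_{L_j}x_v\le\chi_j$, $\sum_{L_j}y_v\le2\chi_{j+1}$ and $\nu_j\le K/n_j$. By (10),

$$
\|\nu_j\|_1\le\frac{C2^{D-j}n_{j+1}}{N},\qquad \|\nu_j\|_2^2\le\frac{C2^{D-j}K^2}{N},\qquad \|\tilde\mu\|_2^2\le\frac{2}{n_{D-1}}+\frac{CK}{N}. \tag{12}
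$$

Let $P_0f$ equal $Pf$ off $L_0$ and zero on $L_0$. Define

$$
u=\tilde u+\frac1K\sum_{j=1}^{D-2}\ \sum_{t=0}^{D-2-j}P_0^t\nu_j.
$$

The correction vanishes on $L_0$ and outside $B^-$. Applying $\Delta$ and telescoping gives

$$
\mu=\tilde\mu+\sum_{j=1}^{D-2}P_0^{D-1-j}\nu_j.
$$

This proves the first two bounds in (i). Since $0\le P_0^t\nu_j\le P^t\nu_j$, Eqs. (9) and (12) bound the $\ell^2$ norm of the last sum by

$$
\frac1{\sqrt N}+\frac{CK}{\sqrt N}\sum_{t\ge1}(\sqrt2\,\theta)^t\le C\sqrt{K/N}.
$$

As $K/N\le2/n_{D-1}$, part (i) follows.

For (ii), let $R$ be the union of the supports of the $\nu_j$. Every other non-terminal node of $B^-$ has one link toward $L_0$ and none within its layer, so these nodes induce a forest. On $R\cap L_j$ we have $\tilde u\le2/n_{j+1}\le2\nu_j$. Hence

$$
u(R)\le2\sum_j\|\nu_j\|_1+\frac1K\sum_j(D-j)\|\nu_j\|_1\le\frac CK.\qquad\blacksquare
$$

Put $Z=\lambda/(2u_0)$ and $Z^*=Z\|\mu\|_1$. By (4), $Z=c\Lambda/(1-b^{1-D})$. By (11), both $Z$ and $Z^*$ equal $c\Lambda(1+O(1/K))$.

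For an admissible flow, summation by parts gives $\langle I,\nabla u\rangle=u_0|S|-u(S)$. Completing the square in (2) then cancels the term $\lambda|S|$ and leaves the identity

$$
H=-Z^2\|\nabla u\|_2^2+\Phi(S)+\|I-Z\nabla u\|_2^2,\qquad \Phi(X)=4J\,e(X)-2Z\,u(X). \tag{13}
$$

The large contributions to the energy are collected in the reference value

$$
E_0=-Z^2\|\nabla u\|_2^2+\min_{X\subseteq B^-\setminus L_0}\Phi(X),
$$

which we never need to evaluate.

**Lemma 2.** *Let $S_{\rm far}$ be the set of outlets beyond $L_{D+1}$. Every configuration with $H\le E_0+C\Lambda$ satisfies*

$$
\big||S|-c\Lambda\big|\le\eta\Lambda,\qquad e(S\setminus B)\le CN/K, \tag{14}
$$

$$
H\ge E_0+2c\Lambda-|S\cap L_D|+|S_{\rm far}|-C\eta\Lambda. \tag{15}
$$

*Proof.* Since $u$ vanishes outside $B^-$, we have $\Phi(S)\ge\Phi(S\cap B^-)+4Je(S\setminus B)$.

The flow $I-Z\nabla u$ carries a net amount $|S|-Z^*$ across the at most $n_1$ links from $L_0$ to $L_1$. For $j\ge D$, the links from $L_{j-1}$ to $L_j$ have $\nabla u=0$ and carry one net unit for each outlet at distance at least $j$. Apply Cauchy–Schwarz to the first cut and $I^2\ge|I|$ to the others. Then (13) gives

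$$
H-E_0\ge\frac{(|S|-Z^*)^2}{n_1}+4J\,e(S\setminus B)+\sum_{j\ge D}(j-D+1)\,|S\cap L_j|.
$$

All three terms are nonnegative. Since $n_1\le N/K$ and $J\ge\ln K$, the first two yield (14). The last is at least $2|S|-2|B|-|S\cap L_D|+|S_{\rm far}|$, which yields (15). ∎

Each outlet placed in $L_D$ rather than $L_{D+1}$ thus lowers the bound by one unit. We next show that this saving can be realized.

## III. THE ALGORITHM AND ITS SUPPLY ROUTES

### A. From routes to integer flows

A *short route* is a link $py$ from a hub $p$ to one of its children $y$. A *long route* is a path $pyx$ that continues to a node $x\notin B$. In both cases $y$ is the *relay*, and the last node is the *outlet* of the route. A *plan* is a family of routes with distinct relays, with distinct and pairwise non-adjacent outlets, and with at most

$$
m=\lceil(1+3\eta)Z/n_{D-1}\rceil
$$

routes at each hub. The routes of a plan share no link, since two routes using $yx$ in opposite directions would have adjacent outlets.

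**Lemma 3.** *Let $S$ be a set of $\lfloor Z^*\rfloor$ non-terminal nodes, consisting of the outlets of a plan and $r$ further nodes. Then some admissible flow satisfies*

$$
\|I-Z\nabla u\|_2^2\le(\text{total length of the routes})+C(r+\eta\Lambda).
$$

*Proof.* Let $F_0$ send one unit along each route, and let $w(p)$ count the routes at hub $p$. Let $S'$ be the set of $r$ further nodes. Define $\rho=Z\mu-w-\mathbf 1_{S'}$, and subtract $Z^*-\lfloor Z^*\rfloor$ at one terminal, so that $\rho$ has sum zero.

By Lemma 1, the negative part of $\rho$ has mass at most $3\eta Z+n_{D-1}+r+1$. Therefore

$$
\|\rho\|_1\le C(r+\eta\Lambda),\qquad \|\rho\|_2^2\le\frac{C\Lambda^2}{n_{D-1}}+C\Lambda\le N.
$$

The last step uses $\Lambda^2/n_{D-1}\le N(\ln K)^2/k$.

Let $g=K^{-1}\sum_{t\ge0}P^t\rho$ and $F_1=\nabla g$. The net outflow of $F_1$ is $\rho$. Using (9) and $\|\nabla f\|_1\le K\|f\|_1$, we find

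$$
\|F_1\|_2^2=\langle\rho,g\rangle\le\frac{2N}{K},\qquad \|F_1\|_1\le2\|\rho\|_1+N\sum_{t\ge2}\theta^t\le2\|\rho\|_1+\frac{18N}{K}.
$$

The real flow $F=Z\nabla u+F_0+F_1$ has inflow $\mathbf 1_S$ off the terminals. By integrality of flow polytopes [17], it is the mean of a random admissible flow $I$ with $I_e\in\{\lfloor F_e\rfloor,\lceil F_e\rceil\}$ on every link.

At most $CN/K$ links touch $B^-$, and on these ${\rm Var}\,I_e\le1/4$. On the other links $F-F_1$ is an integer, so ${\rm Var}\,I_e\le|F_{1,e}|$. Since $|F_0|\le1$,

$$
\mathbb E\|I-Z\nabla u\|_2^2\le\|F_0\|_2^2+3\|F_1\|_1+\|F_1\|_2^2+CN/K.\qquad\blacksquare
$$

### B. Greedy selection of routes

In the rest of this section $c\le1-\delta$. The following lemma, proved in Appendix A, ensures that greedy selection does not stop early.

**Lemma 4.** *W.h.p. the following hold for every set $X$ disjoint from $B$.*

*(i) If $|X|\le(\xi-\eta)\Lambda$, every set of hubs with at least $\eta n_D/2$ children has a child that is neither in $X$ nor adjacent to $X$.*

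*(ii) If $|X|\le(1-\eta)\Lambda$, every set of $\lceil N/K\rceil$ children outside $X$ has a neighbor that lies outside $B\cup X$ and is not adjacent to $X$.*

Give every sequence of two or three nodes an independent uniform label in $[0,1]$. The algorithm has five steps.

1. Compute $u$. Minimize $\Phi$ over subsets of the forest in Lemma 1(ii) by dynamic programming, and call the minimizer $S_0$.
2. Scan the short routes in order of their labels. Accept a route if the accepted family remains a plan with at most $m_1=\min(m,\lfloor(\xi-\eta)\Lambda/n_{D-1}\rfloor)$ routes per hub.
3. Scan the long routes in order of their labels. Accept a route if the family remains a plan.
4. Keep the $\lfloor Z^*\rfloor-|S_0|$ routes whose outlets have the smallest node indices, or all routes if there are fewer. Let $S$ consist of $S_0$ and these outlets.
5. Compute a cheapest admissible flow for $S$. This is a convex minimum-cost flow problem, solvable in polynomial time [17].

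Removing $R$ from a set raises $\Phi$ by at most $2Zu(R)$. Hence $\Phi(S_0)$ is within $C\Lambda/K$ of the minimum in $E_0$.

After step 2, the hubs below their quota have fewer than $\eta n_D/2$ children. Otherwise Lemma 4(i) would give a route that should have been accepted. By (11), at least $(1-\eta)n_{D-1}$ hubs therefore meet the quota. This gives at least $(\min(c,\xi)-C\eta)\Lambda$ short routes.

Step 3 is analyzed in the same way, whatever plan it starts from. A plan has at most $mn_{D-1}\le(1-\eta)\Lambda$ routes. By (8), any $\eta n_D/2$ children include $\lceil N/K\rceil$ that are neither relays nor outlets. Lemma 4(ii) then shows that at least $(1-\eta)n_{D-1}$ hubs end with $m$ routes.

The number of routes thus lies between $Z$ and $Z+C\eta\Lambda$, and step 4 removes at most $C\eta\Lambda$ of them. No outlet of the plan is adjacent to $B^-$, so $\Phi(S)=\Phi(S_0)$. Equation (13) and Lemma 3 give, w.h.p.,

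$$
H_{\rm alg}\le E_0+\big(2c-\min(c,\xi)+C\eta\big)\Lambda. \tag{16}
$$

### C. Stability under rewiring

The pair $(G,G')$ is exchangeable. Truncate distances from $L_0$ at $D+1$, and fix a geodesic for each node at distance at most $D$. A truncated distance can increase only if rewiring removes a link of that geodesic. By exchangeability, the expected number of truncated distances that change is at most $8D/K$.

Call a route *disturbed* if it is a route in only one of the two graphs, or if it contains an endpoint of a rewired link. The expected number of disturbed routes is $O_K(\ln N)$. Two routes *interact* if they share a node or have adjacent outlets in either graph. Each route interacts with $O_K(1)$ others.

We now follow Nguyen and Onak [18]. If steps 2 and 3 treat an undisturbed route differently in the two graphs, they also treat some earlier interacting route differently. Every discrepancy therefore ends a chain of interacting routes that starts at a disturbed route and is increasing in scanning order. A given chain of $h$ routes, $i$ of them short, is increasing with probability at most $1/[i!(h-i)!]\le2^h/h!$. Summing over chains bounds the expected number of discrepancies by $O_K(\ln N)$.

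W.h.p. the number of routes kept in step 4 differs by at most $C(n_{D-1}+\Lambda/K)$ between the two graphs. The sets $S_0$ differ in at most $Cn_{D-1}$ nodes. By (8), the outputs differ in fewer than $N/K$ nodes w.h.p., so the algorithm is stable.

## IV. RESULTS

### A. The ground-state phases

The capacity of the contested layer is twice what greedy search finds. Part (i) of the next lemma is proved in Appendix B, and part (ii) in Appendix A.

**Lemma 5.** *For $c\le1-\delta$, the following hold w.h.p.*

*(i) Every independent subset of $L_D$ has at most $(2\xi+\eta)\Lambda$ nodes.*

*(ii) There is a plan consisting of at least $(\min(c,2\xi)-2\eta)\Lambda$ short routes.*

*Proof of Theorem 1(a) and (b).* Apply steps 3–5 to the plan of Lemma 5(ii), taking for $S_0$ an exact minimizer in $E_0$. As in (16),

$$
H_{\min}\le E_0+\big(2c-\min(c,2\xi)+C\eta\big)\Lambda. \tag{17}
$$

Lemma 2 therefore applies to every ground state. Deleting one end of each link inside $S\cap L_D$ leaves an independent set. So (14) and Lemma 5(i) give

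$$
|S\cap L_D|\le(\min(c,2\xi)+C\eta)\Lambda.
$$

Compare (15) with (17). Both this bound and (17) must be equalities up to $C\eta\Lambda$, and $|S_{\rm far}|\le C\eta\Lambda$. Together with (8) and (14), this proves (a). Subtracting the resulting value of $H_{\min}$ from (16) proves (b). ∎

The ground states thus have two phases in this range. For $c<2\xi$ almost all outlets lie in one layer. For $c>2\xi$ that layer is saturated, and a fraction close to $1-2\xi/c$ of the outlets moves to the next.

### B. The hard regime

We work in the pairing model [19]. Each node has $K$ half-links, and these are paired uniformly. The result is simple with probability at least $e^{-K^2}$ for large $N$, and it is then distributed as $G$.

Let $\mathcal F$ be the set of pairs with an end in $B$. Call the remaining half-links *free*, and let $W\ge(1-8/K)KN$ be their number. Given $\mathcal F$, they are paired uniformly.

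A *free switch* exchanges the partners of two independent uniform free half-links. It does nothing if they coincide or are partners. It preserves $\mathcal F$, and hence $B$ and $L_D$. Its transition matrix is symmetric.

Call a node outside $B$ *ordinary* if it has at least $K'=\lceil K-K^{1-\delta/2}\rceil$ free half-links. At most $n_D$ links leave $B$, so all but $N/K$ nodes outside $B$ are ordinary.

**Lemma 6.** *Put $\sigma=\delta/2$ and condition on $\mathcal F$. Let $0<\zeta\le1$, and let $Q$ be a set of at most $2NK^{\zeta-1}$ ordinary nodes determined by $\mathcal F$. Let $G_0,G_1,\dots$ be the stationary chain of free switches. There is an even $T=O_K(N)$, not depending on $\mathcal F$, with the following property. With probability at least $1-e^{-\Lambda}$, there are no sets $X_0,\dots,X_T\subseteq Q$ such that $X_t$ is independent in $G_t$ and*

$$
(\zeta+\sigma)\Lambda\le|X_t|\le3\Lambda,\qquad |X_t\triangle X_{t+1}|\le\sigma\Lambda/4.
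$$

The proof is in Appendix B. To apply the lemma to a long chain we use reversibility, in the spirit of Huang and Sellke [11].

*Proof of Theorem 1(c).* First let $c\le1-\delta$. We may assume $\Gamma\ge\delta$, so that $c>\xi$. Let $p_{\rm fail}$ be the first probability in (7). Call a run *successful* if $H\le H_{\min}+(\Gamma-\delta)\Lambda$ and the graph has the high-probability properties used above. By (15) and (17), a successful run has

$$
|S\cap L_D|\ge(\xi+\delta-C\eta)\Lambda.
$$

Let $Q$ be the set of ordinary nodes of $L_D$. Let $X$ consist of the nodes of $S\cap Q$ with no neighbor in $S\setminus B$. This set is independent, and by (14),

$$
|(S\cap L_D)\setminus X|\le CN/K,\qquad (\xi+\sigma)\Lambda\le|X|\le3\Lambda. \tag{18}
$$

Call a free switch *good* if both graphs are simple, both runs succeed, and the outputs differ in at most $N/K$ nodes. Across a good switch, $X$ changes by at most $CN/K\le\sigma\Lambda/4$ nodes. By Lemma 6 with $\zeta=\xi$, the probability of $T$ consecutive good switches is at most $e^{-\Lambda}$.

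We now bound this probability from below. A free switch is a uniform switch conditioned on an event of probability at least $1/2$. A switch destroys simplicity with probability $O_K(1/N)$. Starting from a uniform simple pairing, a free switch is therefore good with probability

$$
p\ge1-4(p_{\rm fail}+p_{\rm jump})-o(1).
$$

Fix the seed, and let $A$ be the transition matrix on simple pairings with all switches that are not good removed. It is symmetric. Use the inner product normalized by $\langle1,1\rangle=1$. As $T$ is even, the spectral theorem and Jensen's inequality give

$$
\langle1,A^T1\rangle\ge\langle1,A1\rangle^T.
$$

Averaging over seeds and using Jensen's inequality again, we obtain $e^{-K^2}p^T\le e^{-\Lambda}$. Since $T=O_K(N)$, the probability $p$ is bounded away from 1. This proves (7).

Now let $1+\delta\le c\le2-\delta$. By Frieze and Łuczak [6], w.h.p. $G$ has an independent set of size $(2-\eta)\Lambda$. Add nodes of this set lying outside $B$ to an exact minimizer in $E_0$, until there are $\lfloor Z^*\rfloor$ outlets. Lemma 3 with the empty plan gives $H_{\min}\le E_0+C\Lambda$.

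Hence (14) holds for every configuration within $\Lambda/\delta$ of the minimum. Take $Q$ to be all ordinary nodes and $\zeta=1$. The set $X$ defined above then omits at most $CN/K$ nodes of $S$ and has $|X|\ge(1+\sigma)\Lambda$. The rest of the argument is unchanged. ∎

### C. Comparison with the independent set problem

*Proof of Theorem 2.* We hide the input graph inside the contested layer.

Sample a uniform pairing and retain $\mathcal F$. Choose $n=n_D$ ordinary nodes that include all ordinary nodes of $L_D$, and mark $K'$ free half-links at each. Make these choices using $\mathcal F$ alone, and identify the chosen nodes with the input nodes.

From the rest of the sample retain only the number $M$ of pairs with both ends marked. Its conditional mean is $\binom{nK'}2/(W-1)$, so $M\ge(1-\eta)nk/2$ w.h.p. by the concentration bound recalled in Appendix A.

We regenerate these $M$ pairs one at a time, each uniform among the unused marked half-links. Call a node *crowded* once $\eta K/2$ of its marked half-links are used. At each step, every ordered pair of uncrowded nodes has probability at least $(1-\eta)^2/n^2$.

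The step can therefore be carried out as follows. With probability $(1-\eta)^2$ read the next input link, and use it if both ends are uncrowded. In all other cases, sample the two nodes from the remaining part of the required distribution. Then choose unused marked half-links at these nodes uniformly. If the input runs out, extend it by fresh uniform links.

Finally, complete the pairing uniformly, with no further pair having both ends marked. The result is a uniform pairing.

W.h.p. the whole input has been read, because $(1-\eta)^4k>k'$. A given node is crowded with probability at most $2^K(2n_D/N)^{\eta K/2}\le K^{-2}$, so by concentration at most $N/K$ nodes are crowded w.h.p. Every input link between uncrowded nodes is present in the pairing.

With probability at least $e^{-K^2}/2$, these events hold, the pairing is simple, and the assumed algorithm succeeds on it. Delete the crowded nodes from the set $X$ in (18). What remains is independent in the input graph and has at least $(\xi+\delta/3)\Lambda$ nodes. On the other hand,

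$$
\frac{n\ln k'}{k'}\le\frac Kb\,\frac{\xi\Lambda}{1-\delta/10}.
$$

The ratio of the two sizes exceeds $1+\delta/10$ for large $K$. ∎

### D. Dependence on system size

In the variables of [1], the boundary $c=\xi$ reads

$$
\frac{\tau(U+2KJ)}{N}=\frac{2(K-1)\ln K}{K^2(K-2)}\left(1-\Big\{\log_{K-1}\frac{N}{\tau K}\Big\}\right). \tag{19}
$$

At $U=0$ and large $K$, this is $\tau J/N\simeq\xi\ln K/K^3$.

To see the alternation explicitly, fix $c\in(0,1)$, $\delta<\min(c,1-c)/4$ and $K\ge K_0(\delta)$. Take one terminal, and fix $J/N>0$ and $U/N$ at values that give this $c$. Let $N$ run through the even integers nearest to $Kb^{\,h-\xi_0}$, $h=1,2,\dots$, so that $\xi\to\xi_0$.

For $\xi_0=(1+c)/2$, the algorithm of Sec. III comes within $\delta\Lambda$ of the ground state w.h.p. For $\xi_0=c/2$, we have $\Gamma\to c/2$, and no stable algorithm comes within $(c/2-2\delta)\Lambda$ w.h.p. For small $\delta$ this is nearly half a link per outlet. The two sequences of sizes interlace.

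With one terminal, this gap is of order $N$ while the energy is of order $N^2$, so the leading-order scaling does not reveal it. At a fixed terminal density, Eq. (19) is instead a sawtooth in the logarithm of that density.

## V. CONCLUSION

Under (5), for large degree and $\delta\le c\le1-\delta$, we have determined how the ground states distribute their outlets among the layers and how close a stable algorithm can come to them. The algorithmic threshold is $c=\xi$, and the ground states change structure at $c=2\xi$. Both are log-periodic in $N/\tau$. In the range $\xi<c<1$ it is easy to find enough non-adjacent outlets, and easy to supply any given set optimally. The difficulty comes from doing both at once.

Theorem 1(c) also applies to exact ground states. When $\Gamma\ge\delta$, however a ground state is selected, rewiring two links changes more than $N/K$ spins with probability bounded away from zero. This is a rigorous counterpart of the sensitivity that the two-replica test of [1] was designed to detect.

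The proofs need large $K$, and they neither confirm nor refute the value reported in [1] for $K=3$. They omit sizes with $\xi$ within $\delta$ of 0 or 1, densities with $c$ within $\delta$ of 1, and densities with $c>2-\delta$. Whether the threshold also oscillates at small degree remains open, as does the computation of exact ground states in the easy regime.

## APPENDIX A: ESTIMATES IN THE PAIRING MODEL

An event that holds w.h.p. for pairings also holds w.h.p. for $G$. A function of a uniform pairing that changes by $O_K(1)$ under a switch lies within $o(N)$ of its mean w.h.p. [19].

*Proof of (10).* Expose the pairing by breadth-first search. Stage $j$ forms at most $n_j$ pairs. Each reaches an already discovered node with conditional probability at most $4n_j/N$. Hence $\chi_j$ is dominated by a binomial variable of mean $4n_j^2/N$.

For $D-j\ge\ln\ln N$, Markov's inequality bounds the failure probability by $2^{-(D-j)}$, and these bounds sum to $o(1)$. For the other values of $j$, the mean exceeds $\sqrt N$ and Chernoff's bound applies. ∎

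*Proof of Lemma 4.* Suppose that at most $12N$ half-links have been paired. Fix disjoint sets $X,Y$ with no exposed link between them, where $|X|\le x\Lambda$, $x\le1$ and $|Y|\le\eta N/10$.

Expose the nodes of $Y$ in turn. Each half-link reaches $X$ with conditional probability at most $x\ln K/[(1-\eta/4)K]$. Each node therefore avoids $X$ with conditional probability at least $K^{-x-\eta/2}$, so

$$
\mathbb P(\text{every node of }Y\text{ is adjacent to }X)\le\exp\big(-|Y|K^{-x-\eta/2}\big). \tag{A1}
$$

For (i), condition on $\mathcal F$, and fix $X$ and the set of hubs. Let $Y$ be their children outside $X$. Then $\eta NK^{\xi-1}/4\le|Y|\le n_D\le\eta N/10$. Apply (A1) with $x=\xi-\eta$.

For (ii), fix $X$ and the set $Y_0$ of children, and expose also the pairs at $Y_0$. The eigenvalue bound gives $\|P\mathbf 1_{Y_0}\|_2^2\le|Y_0|^2/N+9|Y_0|/K$. By Cauchy–Schwarz, $Y_0$ then has at least $N/10$ neighbors. It suffices to bound the probability of failure when this is so. Choose $\lfloor\eta N/10\rfloor$ of the neighbors outside $B\cup X\cup Y_0$ as $Y$, and apply (A1) with $x=1-\eta$.

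In both cases the failure probability is at most $\exp(-\eta NK^{-1+\eta/2}/20)$. The number of choices is at most $K^{2\Lambda}=\exp(2N(\ln K)^2/K)$, so a union bound finishes the proof. ∎

*Proof of Lemma 5(ii).* Condition on an $\mathcal F$ satisfying (11), and let $n$ be the number of children. Each has $b$ free half-links. W.h.p. at most $(1+\eta/8)nk/2$ pairs join two of these half-links.

Given their number, such pairs can be generated by independent uniform draws, rejecting any draw that repeats a half-link. The rejection probability is at most $CK^{-\delta}$. Hence, apart from $o(N)$ loops, the graph on the children is w.h.p. contained in an Erdős–Rényi graph of mean degree $(1+\eta/3)k$.

Frieze's theorem [5] states that such a graph, with mean degree $d$, has independence number $(2+o_d(1))\,n\ln d/d$ w.h.p. So the children contain an independent set of size $\lfloor(\min(c,2\xi)-\eta)\Lambda\rfloor$.

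Choose one uniformly. The law of the free pairing is invariant under permutations of the children, so the chosen set is a uniform subset of that size. The number of its nodes at a given hub is hypergeometric, with mean and variance at most $m$. The expected total excess over the quota $m$ is at most $n_{D-1}\sqrt m\le C\Lambda K^{-\delta/2}$.

By bounded differences for uniform subsets, the excess is below $\eta\Lambda/2$ w.h.p. Deleting it leaves the required plan. ∎

## APPENDIX B: INDEPENDENT SETS ALONG THE SWITCHING CHAIN

Condition on $\mathcal F$. Let $M_t$ be the switching chain on perfect matchings of $W$ abstract slots. Let $\pi$ be an independent uniform bijection from the slots to the free half-links. Then $G_t=\pi(M_t)$, together with $\mathcal F$, is the stationary chain.

We need one probability estimate. Fix $r$ matchings and $r$ sets $Y_1,\dots,Y_r$ of at most $3\Lambda$ nodes each, with $r$ depending only on $\delta$. The *type* of a half-link records which of the $Y_i$ contain its node.

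To some pairs of each matching, attach one forbidden event. It depends only on the two types, and it requires both ends to lie in $\bigcup_iY_i$. Assume that events attached to the same two slots are mutually exclusive. Let $\Sigma$ be the sum of their probabilities when the slots are filled *independently* and uniformly. Then

$$
\mathbb P_\pi(\text{no forbidden event occurs})\le e^{-\Sigma+\Lambda}. \tag{B1}
$$

To prove this, first fill the slots independently. Janson's form of Suen's inequality [20] bounds the probability by $\exp(-\Sigma+\Sigma_2e^{2d_*})$. Here $\Sigma_2$ sums the joint probabilities of pairs of events that share a slot, and $d_*$ is the largest total probability of the events sharing a slot with a given one.

A slot falls in $\bigcup_iY_i$ with probability at most $\gamma=6r\ln K/K$. Thus $d_*\le2r\gamma^2\le1$ and $\Sigma_2\le Wr^2\gamma^3\le\Lambda/20$. Conditioning on the correct number of slots of each type gives the law of the types under $\pi$. This condition has probability at least $(W+1)^{-2^r}$, which proves (B1).

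We also record a counting bound. For $|Q|\le2NK^{\zeta-1}$ and $z\ge\delta/8$,

$$
\binom{|Q|}{z\Lambda}\le\Big(\frac{e|Q|}{z\Lambda}\Big)^{z\Lambda}\le K^{\zeta z\Lambda}. \tag{B2}
$$

*Proof of Lemma 5(i).* Take one matching and a set of $z\Lambda=\lceil(2\xi+\eta/2)\Lambda\rceil$ ordinary nodes of $L_D$. Forbid every pair from having both ends in this set. Then

$$
\Sigma\ge\frac{(K'z\Lambda)^2}{2W}\ge\Big(\frac{K'}K\Big)^2\frac{z^2}{2}\,\Lambda\ln K.
$$

By (B1) and (B2), the expected number of such independent sets tends to zero. At most $N/K$ nodes of $L_D$ are not ordinary. ∎

*Proof of Lemma 6.* We adapt the successive-overlap construction of Wein [10]. Put $r=\lceil100/\sigma^2\rceil+1$, $T_0=\lceil KN\ln(32r)\rceil$ and $T=2rT_0$.

First we show that, except with probability $e^{-2\Lambda}$,

$$
|M_t\cap M_{t'}|\le\frac{W}{4r}\quad\text{whenever }t+T_0\le t'\le T. \tag{B3}
$$

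The number of slots not selected during $T_0$ steps has mean at most $W/(32r)$. By bounded differences, it exceeds $W/(8r)$ with probability at most $e^{-W/C}$.

Any other common pair was either involved in a step that did nothing, or created anew after time $t$. Each step does nothing or creates a pair of $M_t$ with conditional probability at most $4/W$. So there are more than $W/(16r)$ such steps with probability at most $e^{-W/C}$, and each accounts for at most two pairs. A union bound over $t,t'$ gives (B3).

Fix matchings satisfying (B3), and suppose that the sets $X_t$ exist. Put $t_1=0$ and $Y_1=X_0$. For $i=2,\dots,r$, let $V_i=Y_1\cup\dots\cup Y_{i-1}$ and distinguish two cases.

* **Case A.** Some $t\in(t_{i-1},t_{i-1}+T_0]$ has $|X_t\setminus V_i|\ge\sigma\Lambda/4$. Let $t_i$ be the first such time and $Y_i=X_{t_i}$.
* **Case B.** There is no such time. Let $t_i=t_{i-1}+T_0$ and $Y_i=X_{t_i}\cap V_i$.

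Write $|Y_i\setminus V_i|=z_i\Lambda$. By construction $|X_{t_{i-1}}\setminus V_i|<\sigma\Lambda/4$. Hence $\sigma/4\le z_i\le\sigma/2$ in Case A, while $z_i=0$ in Case B. In both cases $Y_i$ is independent in $G_{t_i}$, and

$$
|Y_i\cap V_i|\ge(\zeta+\sigma/2)\Lambda.
$$

We bound the expected number of such sequences. The times, cases and sizes have polynomially many values. Given these, (B2) bounds the number of choices of the sets by

$$
K^{3\Lambda}\,2^{3r^2\Lambda}\prod_{i\ge2}K^{\zeta z_i\Lambda}. \tag{B4}
$$

In Case A, forbid each pair of $M_{t_i}$ from joining $Y_i\setminus V_i$ to $Y_i\cap V_i$. This contributes at least

$$
(K'/K)^2\,z_i(\zeta+\sigma/2)\,\Lambda\ln K
$$

to $\Sigma$. In Case B, by (B3), at least $W/4$ pairs of $M_{t_i}$ occur in none of $M_{t_1},\dots,M_{t_{i-1}}$. Forbid these from having both ends in $Y_i$. This contributes at least

$$
(K'/K)^2\,(\sigma^2/16)\,\Lambda\ln K.
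$$

If two forbidden events use the same two slots, the later one comes from Case A. It requires an end outside all earlier sets, so the two events are mutually exclusive. Thus (B1) applies.

For large $K$, the contribution of each $i\ge2$ exceeds its counting cost $\zeta z_i\Lambda\ln K$ by at least $(\sigma^2/20)\Lambda\ln K$. By (B1) and (B4), the expected number of sequences is at most

$$
\exp\Big[\Big(3-\frac{(r-1)\sigma^2}{20}\Big)\Lambda\ln K+C\Lambda\Big]\le e^{-2\Lambda}.
$$

Together with (B3), this proves the lemma. ∎
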